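\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[pdfborder={0 0 0}]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\mw}{mw}
\DeclareMathOperator{\id}{Id}

\begin{document}

\title{Entropic Optimal Transport:\\H\"older Cusps and Exponential Convergence}
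\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The large deviations principle of Bernton, Ghosal and Nutz shows that entropic optimal couplings decay exponentially wherever its rate function is positive. They asked whether the rate function is positive outside the support of the limiting transport, and proved this for semidiscrete problems. We determine how far their result extends to nonconvex continuous targets. Consider the quadratic cost in dimension $d\geq2$, a source on a convex body, a target on a bounded open set with $\alpha$-H\"older boundary, and densities bounded above and below. Positivity holds for all such problems if and only if $\alpha\geq\min\{1,(d-2)/2\}$. For every smaller exponent we construct a disconnected target such that, with the uniform source on a ball, the entropic couplings decay sub-exponentially at a positive distance from the optimal transport. The same threshold decides whether the Brenier map from the H\"older set to the convex body is always continuous up to the boundary.
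\end{abstract}

\section{Introduction}\label{se:intro}

Let $\mu,\nu$ be probability measures on $\R^{d}$ with compact supports $\X,\Y$. For $\eps>0$, denote by $\pi_{\eps}$ the solution of the entropic optimal transport problem
\begin{equation}\label{eq:EOT}
  \inf_{\pi\in\Pi(\mu,\nu)} \int \tfrac12|x-y|^{2}\,d\pi+\eps H(\pi|\mu\otimes\nu),
\end{equation}
where $\Pi(\mu,\nu)$ is the set of couplings and $H$ is relative entropy. Suppose that $\X$ is convex and $\mu$ has a positive density on it. Then $\pi_{\eps}$ converges to the optimal transport $\pi_{*}$ as $\eps\to0$, and Bernton, Ghosal and Nutz~\cite{BGN} showed that the convergence obeys a large deviations principle. Its rate function is the duality gap
\[
  I(x,y)=\psi(x)+\varphi(y)-x\cdot y,
\]
where $\psi$ is the Brenier potential and $\varphi$ its convex conjugate.

The function $I$ vanishes on $\Gamma=\spt\pi_{*}$. At any other point, the principle gives exponential decay of $\pi_{\eps}$ only if $I$ is positive there. This leads to the question posed in \cite[Section~5]{BGN}: \emph{are the points of $\Gamma$ the only zeros of $I$ in $\X\times\Y$?} For strictly convex~$\X$, that paper gives an affirmative answer when the transport map is continuous, and also when $\nu$ is discrete \cite[Lemmas~5.2 and~5.3, Proposition~5.5]{BGN}. These results leave out a continuous target on a nonconvex set, where the transport map may be discontinuous even for uniform densities.

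We show that the answer then depends on the dimension and on the regularity of the boundary of the target. Assumption~\ref{as:main} below asks that $\X$ be a convex body, that $\Y$ be the closure of a bounded open set $\Lambda$ of class $C^{0,\alpha}$, and that the densities of $\mu$ on $\X$ and of $\nu$ on $\Lambda$ be bounded between positive constants. The set $\Lambda$ need not be connected.

\begin{theorem}\label{th:main}
Let $d\geq2$, $\alpha\in(0,1]$ and
\[
  \alpha_{d}:=\min\Big\{1,\frac{d-2}{2}\Big\}.
\]
\begin{itemize}
\item[(a)] Let $\alpha<\alpha_{d}$. There are marginals satisfying Assumption~\ref{as:main}, with $\mu$ uniform on the unit ball, such that the origin of $\R^{d}\times\R^{d}$ has distance at least $1/2$ from $\Gamma$ and yet
\[
  \lim_{\eps\to0}\eps\log\pi_{\eps}(U)=0
\]
for every neighborhood $U$ of the origin. The Brenier map $\nabla\varphi$ from $\nu$ to $\mu$ has no continuous extension to $\Y$. If $\alpha\leq\frac{d-2}{2d-2}$, then $\nu$ can be taken uniform on $\Lambda$.

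\item[(b)] Let $\alpha\geq\alpha_{d}$ and let Assumption~\ref{as:main} hold. Then $\{I=0\}\cap(\X\times\Y)=\Gamma$, so that $\limsup_{\eps\to0}\eps\log\pi_{\eps}(F)<0$ for every closed set $F$ disjoint from~$\Gamma$. Moreover, $\nabla\varphi$ exists and is continuous on $\Y$. If $(d,\alpha)\neq(3,1/2)$, then $\nabla\varphi$ is H\"older continuous on $\Y$ and there are $c>0$, $m\geq2$ with
\begin{equation}\label{eq:power}
  I(x,y)\geq c\,|x-\nabla\varphi(y)|^{m},\qquad (x,y)\in\X\times\Y.
\end{equation}
\end{itemize}
\end{theorem}

Thus every H\"older cusp is harmless in the plane. In $\R^{3}$, quadratic cusps are harmless and no smaller H\"older exponent suffices. For $d\geq4$, Lipschitz regularity cannot be replaced by any smaller exponent. The targets in~(a) are otherwise tame: they have $2^{d-1}+1$ components and are Lipschitz except at $2^{d-1}$ points.

Here is an informal explanation of the threshold. A zero of $I$ outside $\Gamma$ forces $I(\cdot,p)$ to vanish on a segment, for some $p\in\Y$. The set $\{I(\cdot,p)\leq h\}$ then has length of order one, width at least of order $h$, and volume $O(h^{d/2})$. Its second longest axis is therefore $O(h^{2-d/2})$. By duality, its core is transported into a slab of width $h$ orthogonal to the segment, and the image can be moved along that slab by $\delta=h^{(d-2)/2}$ without changing the preimage much. At depth~$\delta$, a H\"older cusp has width $\delta^{1/\alpha}$. If $\delta^{1/\alpha}\gg h$, the target contains many disjoint translates of the image, and the source has too little mass to supply them. At $(d,\alpha)=(3,1/2)$ this count gives no contradiction, and a second argument is needed.

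For~(a), a flat segment is not enough. In Pogorelov's classical example, the segment and its image point form a subset of $\Gamma$. We therefore give $\psi$ a kink along the segment, so that $I$ vanishes on the product of a segment and a cube. The target touches the cube at its vertices, in cusps of the prescribed exponent. One more component of the target touches the cube at its center, and is supplied only from beyond an end of the segment.

Section~\ref{se:setting} fixes the setting and collects facts about the sublevel sets of~$I$. Theorem~\ref{th:main}\,(a) is proved in Section~\ref{se:example} and~(b) in Section~\ref{se:positivity}; these two sections are independent. Appendix~\ref{se:homogeneous} constructs a homogeneous function used in the counterexample.

\subsection{Related Literature}

For finitely supported marginals, exponential convergence goes back to~\cite{CominettiSanMartin}; see also~\cite{Weed}. The principle of~\cite{BGN} was related to the convergence of Schr\"odinger potentials in~\cite{NutzWiesel} and lifted to path space in~\cite{Kato}, which refers to~\cite{BGN} for positivity of the rate. More recently, \cite{Gwozdz} showed that the upper bound can fail on noncompact closed sets. That phenomenon is unrelated to ours: here the supports are compact and the full principle holds.

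As a statement about $\nabla\varphi$, Theorem~\ref{th:main} belongs to the boundary regularity theory of optimal maps. Between convex domains, H\"older continuity up to the boundary is due to Caffarelli~\cite{Caffarelli92}; see~\cite{CollinsTong} for the recent refinements. For maps from a nonconvex domain to a convex one, there are global estimates when the domain is a convex set with convex holes \cite{AndriyanovaChen,MooneyRakshit}, a small perturbation of a convex domain~\cite{ChenLiuWang}, or a planar polygon~\cite{HuLi}. Those domains have no outward cusps, which are our main concern; the case $\alpha=1$ is included because the same proof covers it and it completes the dichotomy. In the plane, strict convexity of $\psi$ in the interior of $\X$ is classical. In any dimension, the partial regularity theory of Figalli and Kim~\cite{FigalliKim} shows that $\psi$ is differentiable at an interior point whose subdifferential meets $\Lambda$; see also \cite[Proposition~2.7]{McCannRakshit}. The zero in Theorem~\ref{th:main}\,(a) must therefore lie over $\partial\Lambda$.

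Our construction uses several known ideas. Flat segments are due to Pogorelov~\cite{Pogorelov}, and flat segments with a kink to Caffarelli~\cite{Caffarelli93}. Anisotropically homogeneous solutions with bounded right-hand side were introduced by Wang~\cite{Wang}. Mooney~\cite{Mooney} used anisotropic subsolutions of Pogorelov type in $\R^{3}$, with the same relation between the exponents as ours. McCann and Rakshit \cite[Section~2.4]{McCannRakshit} add a kink to these and obtain transports from a ball with many flat segments; their targets are only shown to have a Lebesgue-null boundary. What we add is a target of prescribed H\"older class, up to the optimal exponent, together with a zero of $I$ outside $\Gamma$. On the positive side, the volume bound for sections and the gain from tilting to an extreme subgradient (Lemmas~\ref{le:section} and~\ref{le:tilt}) follow the arguments of \cite{Caffarelli93,Mooney}.

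\section{Setting and Sections}\label{se:setting}

We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and $B_{r}$ for the closed ball of radius $r$ around the origin. A compact convex set $K$ has support function $\sigma_{K}(w)=\max_{x\in K}x\cdot w$ and polar $K^{\circ}=\{\sigma_{K}\leq1\}$. The letters $c,C$ denote positive constants which may change from line to line.

\begin{definition}\label{de:holder}
An \emph{$\alpha$-cusp} with unit axis $v$ is a set
\[
  \cC(v)=\{\delta v+w:\ 0\leq\delta\leq\rho,\ |w|\leq\kappa\delta^{1/\alpha}\},\qquad \kappa,\rho\in(0,1].
\]
A bounded open set $\Lambda$ is \emph{of class $C^{0,\alpha}$} if every boundary point has a neighborhood $U$ and an $\alpha$-cusp such that $(\Lambda\cap U)+\cC(v)\subset\Lambda$.
\end{definition}

This is equivalent to the usual condition that $\Lambda$ be locally the strict epigraph of an $\alpha$-H\"older function. Indeed, an epigraph with H\"older constant $L$ satisfies the inclusion as soon as $\kappa+L\kappa^{\alpha}\leq1$. Conversely, the inclusion shows that near the boundary point, $\Lambda$ meets each line $z+\R v$, $z\perp v$, in an upper half-interval whose endpoint satisfies $F(z')\leq F(z)+(|z-z'|/\kappa)^{\alpha}$. For $\alpha=1$ we speak of the cone condition. The class grows as $\alpha$ decreases.

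\begin{assumption}\label{as:main}
The set $\X\subset\R^{d}$ is compact and convex with nonempty interior, $\Lambda\subset\R^{d}$ is of class $C^{0,\alpha}$, and $\Y=\overline\Lambda$. The measures $\mu$ and $\nu$ are concentrated on $\X$ and $\Lambda$, where they have densities with values in $[\lambda,1/\lambda]$ for some $\lambda>0$.
\end{assumption}

Let this assumption hold. By Brenier's theorem~\cite{Brenier}, the optimal transport is unique and equals $\pi_{*}=(\id,\nabla\psi)_{\#}\mu$ for a convex Lipschitz function $\psi$ on $\X$. Conversely, every coupling of this form is optimal. We set
\[
  \varphi(y)=\max_{x\in\X}\,[x\cdot y-\psi(x)],\qquad I(x,y)=\psi(x)+\varphi(y)-x\cdot y
\]
for $x\in\X$ and $y\in\R^{d}$. The function $I$ is continuous, nonnegative and convex in each variable. It vanishes on $\Gamma=\spt\pi_{*}$, whose projections are $\X$ and $\Y$. The following is \cite[Theorem~1.1]{BGN}, combined with Propositions~3.2, 4.5 and~B.2 of that paper.

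\begin{proposition}\label{pr:LDP}
We have $\pi_{\eps}\to\pi_{*}$. If $F\subset\X\times\Y$ is closed and $U\subset\X\times\Y$ is relatively open, then
\[
  \limsup_{\eps\to0}\eps\log\pi_{\eps}(F)\leq-\inf_{F}I,\qquad
  \liminf_{\eps\to0}\eps\log\pi_{\eps}(U)\geq-\inf_{U}I.
\]
\end{proposition}

The rest of this section is needed only for Section~\ref{se:positivity}. The subdifferential $\partial\varphi(y)$ is the nonempty set of zeros of $I(\cdot,y)$. We record that
\begin{equation}\label{eq:tilt}
  I(x,y)=I(x,p)-I(x_{0},p)-(x-x_{0})\cdot(y-p)\quad\mbox{if }I(x_{0},y)=0.
\end{equation}
As $\pi_{*}$ is concentrated on $\{I=0\}$, Borel sets $B,G$ satisfy
\begin{equation}\label{eq:mass}
  |B\cap\Lambda|\leq\lambda^{-2}|G|\quad\mbox{if }\partial\varphi(y)\subset G\mbox{ for all }y\in B.
\end{equation}

For $p\in\R^{d}$ and $h>0$, define the \emph{section}
\[
  S=S(p,h)=\{x\in\X:\,I(x,p)\leq h\}.
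\]
It is compact and convex. If $x_{0}\in\partial\varphi(p)$, then $S$ contains $x_{0}+\theta(\X-x_{0})$ for $\theta=\min\{1,h/\max_{\X}I(\cdot,p)\}$. In particular, it has interior points, and
\begin{equation}\label{eq:ball}
  S(p,h)\mbox{ contains a ball of radius $ch$}\quad\mbox{if }p\in\Y,\ h\leq1.
\end{equation}
By John's lemma, there are a point $z$ and an ellipsoid $E$ centered at the origin with $z+E\subset S\subset z+dE$. Its semi-axes are denoted $a_{1}\geq\dots\geq a_{d}$. Let $A\subset\Y$ be the closure of the set of gradients $\nabla\psi(x)\in\Y$ at the differentiability points $x\in z+E/2$. The objects $z,E,a_{i},A$ always refer to the section under consideration, and constants do not depend on that section.

\begin{lemma}\label{le:section}
Let $C_{0}=2d+2$. For all $p\in\R^{d}$ and $h>0$,
\begin{itemize}
\item[(i)] $A\subset p+2hE^{\circ}$,
\item[(ii)] $S\subset S(y,C_{0}h)$ for all $y\in A$,
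\item[(iii)] $|A\cap\Lambda|\geq c|E|$ and $|S|\leq Ch^{d/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $y=\nabla\psi(x)$ with $x\in z+E/2$. For $\xi\in E/2$, convexity gives $(y-p)\cdot\xi\leq I(x+\xi,p)-I(x,p)\leq h$, which is~(i). For $x'\in S$ we have $x'-x\in(d+\frac12)E$, so~\eqref{eq:tilt} and~(i) give $I(x',y)\leq h+(2d+1)h$. Both claims pass to the closure. Finally, $\nu(A)\geq\mu(z+E/2)\geq c|E|$, whereas~(i) yields $|A|\leq Ch^{d}/|E|$.
\end{proof}

The next lemma controls the minimizers of $I(\cdot,y)$ under a change of $y$.

\begin{lemma}\label{le:trap}
Let $0\leq h_{1}<h_{2}$ and $S'=S(y,h_{2})$, and let $K\subset\{I(\cdot,y)\leq h_{1}\}$ be nonempty, compact and convex. If $\sigma_{S'}(w)-\sigma_{K}(w)<h_{2}-h_{1}$, then $\partial\varphi(y+w)\subset S'$.
\end{lemma}

\begin{proof}
Choose $x\in K$ with $x\cdot w=\sigma_{K}(w)$ and suppose that $\tilde x\in\partial\varphi(y+w)\setminus S'$. The segment $[x,\tilde x]$ contains a point $\hat x$ with $I(\hat x,y)=h_{2}$. The convex function $x'\mapsto I(x',y)-w\cdot x'$ is minimal at $\tilde x$, so its value at $\hat x$ is at most its value at $x$. Thus $h_{2}-h_{1}\leq w\cdot(\hat x-x)\leq\sigma_{S'}(w)-\sigma_{K}(w)$, a contradiction.
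\end{proof}

\section{Zeros of the Rate Function Outside the Support}\label{se:example}

In this section we prove Theorem~\ref{th:main}\,(a), so that $d\geq3$. As the classes $C^{0,\alpha}$ are nested, we may assume $\frac{d-2}{2d-2}\leq\alpha<\alpha_{d}$. Define $\beta$ by
\begin{equation}\label{eq:beta}
  \alpha+(d-2)\beta=\frac{d-2}{2}.
\end{equation}
Then $0<\beta\leq\alpha<1$; this is the only place where $\alpha<\alpha_{d}$ is used. We have $\alpha=\beta$ exactly when $\alpha=\frac{d-2}{2d-2}$, and in that case $\nu$ will be uniform.

Let $n=d-1$. Throughout this section, points of the source are written $(x,t)$ and points of the target $(y,s)$, with $x=(x_{1},x')$ and $y=(y_{1},y')$ in $\R^{n}$. We set $Q=(0,\infty)^{n}$, $\1=(1,\dots,1)\in\R^{n}$ and $|x|_{1}=\sum|x_{i}|$.

\subsection{A Potential with a Flat Segment}

We first specify a partial Legendre transform. The following is proved in Appendix~\ref{se:homogeneous}.

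\begin{lemma}\label{le:W}
There are smooth functions $w_{0},w_{1}:\R^{n}\setminus\{0\}\to(0,\infty)$ and a smooth even function $f$ on $[-\frac54,\frac54]$, with $f(0)=0$ and $f''>0$, such that
\[
  W(y,t):=w_{0}(y)-f(t)w_{1}(y)
\]
has the following properties.
\begin{itemize}
\item[(i)] Each $w_{j}$ is even in $y_{2},\dots,y_{n}$ and $w_{j}(\theta^{\alpha}y_{1},\theta^{\beta}y')=\theta w_{j}(y)$ for $\theta>0$.
\item[(ii)] $W>0$ and $D_{y}^{2}W$ is positive definite, for all $y\neq0$ and $|t|\leq\frac54$.
\item[(iii)] If $\alpha>\beta$, then $\partial_{1}w_{0}=0$ on $\{y_{1}=0\}$ and $\partial_{1}w_{1}>0$ on $\{y_{1}\geq0\}$.
\item[(iv)] If $\alpha=\beta$, then $w_{0}=w_{1}$ is a multiple of $|y|^{1/\alpha}$ and $\det D^{2}_{y}W=f''w_{1}$.
\end{itemize}
\end{lemma}

Put $\gamma_{1}=\alpha$ and $\gamma_{i}=\beta$ for $i\geq2$, and abbreviate $h=w_{1}(y)$. By homogeneity and compactness of $\{h=1\}$, both $h$ and $W$ are comparable to $|y_{1}|^{1/\alpha}+|y'|^{1/\beta}$, and
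\begin{equation}\label{eq:scaling}
  |\partial_{i}W|+|\partial_{i}w_{1}|\leq Ch^{1-\gamma_{i}},\qquad
  |\partial_{ij}W|\leq Ch^{1-\gamma_{i}-\gamma_{j}},\qquad
  \partial_{11}W\geq ch^{1-2\alpha}.
\end{equation}
Likewise, $\det D_{y}^{2}W$ is comparable to $h^{n-2\sum\gamma_{i}}$, which equals $h$ by~\eqref{eq:beta}. Extended by zero at the origin, $W(\cdot,t)$ is $C^{1}$, strictly convex and superlinear. Define
\[
  \Phi(x,t)=\sup_{y\in\R^{n}}\,[x\cdot y-W(y,t)],\qquad x\in\R^{n},\ |t|<\tfrac54.
\]
As $f$ is convex and $w_{1}\geq0$, this is a supremum of convex functions of $(x,t)$. The maximizer is unique, so $\Phi$ is $C^{1}$, and $(y,s)=\nabla\Phi(x,t)$ is determined by
\begin{equation}\label{eq:inverse}
  x=\nabla_{y}W(y,t),\qquad s=f'(t)w_{1}(y).
\end{equation}
Hence $\nabla\Phi$ vanishes on the axis $\{x=0\}$ and is a smooth diffeomorphism from $\{x\neq0\}$ onto an open subset of $\{y\neq0\}$. Computing both Jacobians in the variables $(y,t)$ gives
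\begin{equation}\label{eq:det}
  \det D^{2}\Phi=\frac{f''(t)\,w_{1}(y)}{\det D^{2}_{y}W(y,t)}\in[c,C]\quad\mbox{for }x\neq0,
\end{equation}
and this equals $1$ if $\alpha=\beta$. Since $0\leq W\leq y\cdot\nabla_{y}W=x\cdot y$, we also have
\begin{equation}\label{eq:PhiSmall}
  0\leq\Phi\leq|x||y|,\qquad|\partial_{t}\Phi|\leq C|x||y|,\qquad y\to0\mbox{ uniformly as }x\to0.
\end{equation}
By symmetry and strict convexity, $x_{i}$ and $y_{i}$ have the same sign for $i\geq2$, and also for $i=1$ if $\alpha=\beta$. If $\alpha>\beta$, then~(iii) yields $\partial_{1}W\leq0$ on $\{y_{1}=0\}$. In both cases,
\begin{equation}\label{eq:signs}
  x_{1}>0\quad\Longrightarrow\quad y_{1}=\partial_{1}\Phi(x,t)>0.
\end{equation}

Let $\X$ be the closed unit ball of $\R^{d}$ and $\mu$ the uniform distribution on it. Fix a small $\tau_{0}\in(0,1/2]$ and write $t_{0}=1-\tau_{0}$ and $\tau=t-t_{0}$. On $\X$ we define $\psi=\max\{\psi_{1},\psi_{2}\}$, where
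\begin{align*}
  \psi_{1}(x,t)&=|x|_{1}+\Phi(|x_{1}|,x',t),\\
  \psi_{2}(x,t)&=\frac{|x|^{2}}{2\tau}+\frac{\tau^{d+1}}{d(d+1)}\quad\mbox{if }|x|<\tau,
\end{align*}
and $\psi_{2}=-\infty$ otherwise. The formula for $\psi_{2}$ is a standard convex solution of $\det D^{2}\psi_{2}=1$ on $\{\tau>0\}$. For sign vectors $\omega\in\{\pm1\}^{n}$, consider the open cells
\begin{align*}
  \Omega_{0}&=\Int\X\cap\{\psi_{2}>\psi_{1}\},\\
  \Omega_{\omega}&=\Int\X\cap\{\psi_{1}>\psi_{2}\}\cap\{\omega_{i}x_{i}>0\mbox{ for all }i\}
\end{align*}
and their images $\Lambda_{0}=\nabla\psi(\Omega_{0})$ and $\Lambda_{\omega}=\nabla\psi(\Omega_{\omega})$. Let $\Lambda$ be the union of these images and $\nu=(\nabla\psi)_{\#}\mu$.

To describe the interface between the cells, set
\[
  H_{\omega}(x,t)=\psi_{2}(x,t)-\omega\cdot x-\Phi(\omega_{1}x_{1},x',t)\quad\mbox{for }|x|<\tau.
\]
We take $\tau_{0}$ so small that $|\nabla_{x}\Phi|\leq1/8$ for $|x|\leq\tau_{0}$. Then $\psi_{2}-\psi_{1}=\min_{\omega}H_{\omega}$ on $\X\cap\{|x|<\tau\}$, and the minimum is attained only when $\omega\cdot x=|x|_{1}$. At a point where $\psi_{2}\geq\psi_{1}$, we have $|x|\leq\psi_{2}\leq|x|/2+\tau^{d+1}/(d(d+1))$. Using~\eqref{eq:PhiSmall} and decreasing $\tau_{0}$, it follows that
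\begin{equation}\label{eq:interface}
  |x|\leq\tau^{d+1},\qquad|\nabla_{x}H_{\omega}+\omega|\leq\frac14,\qquad\partial_{t}H_{\omega}\geq\frac{\tau^{d}}{2d}\qquad\mbox{on }\{\psi_{2}\geq\psi_{1}\}.
\end{equation}

\begin{lemma}\label{le:potential}
The function $\psi$ is convex and Lipschitz on $\X$. The sets $\Lambda_{0},\Lambda_{\omega}$ are bounded and open, with pairwise disjoint closures. The measure $\nu$ is concentrated on $\Lambda$, where its density is bounded between positive constants. If $\alpha=\beta$, the density is constant.
\end{lemma}

\begin{proof}
By~\eqref{eq:signs}, $\Phi$ is nondecreasing in $x_{1}\geq0$, so $\psi_{1}$ is convex. By the first bound in~\eqref{eq:interface}, $\psi=\psi_{1}$ near every point with $|x|=\tau>0$. Thus $\psi$ is locally convex away from $(0,t_{0})$, and it is continuous at that point. It is then convex on all segments avoiding $(0,t_{0})$, and by approximation on all segments. Its gradient is bounded.

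By~\eqref{eq:interface}, $\{\psi_{1}=\psi_{2}\}$ is a nullset, so the cells cover $\X$ up to a nullset. On each cell, $\nabla\psi$ is a diffeomorphism whose Jacobian is $1$ or is given by~\eqref{eq:det}. Finally, $\Lambda_{\omega}\subset\{\omega_{i}y_{i}>1\mbox{ for all }i\}$, whereas $|y|=|x|/\tau\leq\tau_{0}^{d}$ on $\Lambda_{0}$.
\end{proof}

\subsection{The Boundary of the Target}

The main point of the construction is the following.

\begin{proposition}\label{pr:boundary}
The set $\Lambda$ is of class $C^{0,\alpha}$. It satisfies the cone condition at all boundary points other than the vertices $(\omega,0)$.
\end{proposition}

\begin{proof}
We may treat the components separately. By symmetry, it suffices to consider $\Lambda_{0}$ and $\Lambda_{\1}$.

\emph{Step~1: Points other than $(0,0)$ and $(\1,0)$.} Suppose that an open set is locally defined by finitely many $C^{1}$ inequalities $g_{i}>0$. It satisfies the cone condition at a boundary point if there is a direction in which all the $g_{i}$ vanishing at that point have positive derivative. This criterion is invariant under diffeomorphisms. As $\nabla\psi_{2}$ is a diffeomorphism on $\{\tau>0\}$ and $\nabla\Phi$ is one on $\{x\neq0\}$, it suffices to check it on $\partial\Omega_{0}\cap\{\tau>0\}$ and on $\partial\Omega_{\1}\cap\{x\neq0\}$.

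The cell $\Omega_{0}$ is defined by the functions $H_{\omega}$ and $g:=1-|x|^{2}-t^{2}$. If $x\neq0$, the direction $(-x,0)$ works by~\eqref{eq:interface}. If $x=0$, only $g$ vanishes. The cell $\Omega_{\1}$ is defined by $x_{1},\dots,x_{n}$ and $g$, and near the interface also by $-H_{\1}$. On the interface, where $t\geq1/2$, the direction $(\theta\1,-1)$ works for small $\theta>0$, again by~\eqref{eq:interface}. Elsewhere we can take $(\theta\1-x,-t)$.

\emph{Step~2: The point $(0,0)\in\partial\Lambda_{0}$.} We use the smooth coordinates $(y,r)$ with $r=s+|y|^{2}/2$. For $(y,s)=\nabla\psi_{2}(x,t)$ we have $x=\tau y$ and $r=\tau^{d}/d$. By~\eqref{eq:interface}, $\Lambda_{0}$ lies in the convex cone $V=\{|y|<2dr\}$. Dividing the inequality $\psi_{2}>\psi_{1}$ by $\tau$, we see that $\Lambda_{0}$ coincides near the origin with the subset of $V$ on which
\begin{equation}\label{eq:tip}
  \frac{r}{d+1}-|y|_{1}-R(y,r)>0,\qquad R:=\frac{\Phi(\tau|y_{1}|,\tau y',t_{0}+\tau)}{\tau}-\frac{|y|^{2}}{2}.
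\end{equation}
The function $R$ is locally Lipschitz on $V$. Using $|y|\leq2\tau^{d}$, $d\tau/dr=\tau^{1-d}$ and~\eqref{eq:PhiSmall}, we have almost everywhere
\[
  |\nabla_{y}R|\leq|\nabla_{x}\Phi|+|y|,\qquad
  |\partial_{r}R|\leq\tau^{1-d}\Big(\frac{|y||\nabla_{x}\Phi|+|\partial_{t}\Phi|}{\tau}+\frac{\Phi}{\tau^{2}}\Big)\leq C|\nabla_{x}\Phi|.
\]
Both bounds tend to zero as $r\to0$. Near the origin, the left-hand side of~\eqref{eq:tip} thus increases in all directions of a fixed narrow cone around the $r$-axis, and these directions preserve $V$. This gives the cone condition, and a narrower cone works in the coordinates $(y,s)$.

\emph{Step~3: The vertex $(\1,0)$.} Write $\Lambda_{\1}=(\1,0)+\tilde\Lambda$, where $\tilde\Lambda=\nabla\Phi(\Omega_{\1})\subset Q\times\R$. Given $(y^{0},s^{0})\in\tilde\Lambda$, a vector $\zeta$ with $|\zeta-\1|\leq1/4$ and a number $|b|\leq b_{0}$, consider the curve
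\[
  y(\delta)=y^{0}+\delta\zeta,\qquad s(\delta)=s^{0}+b\int_{0}^{\delta}w_{1}(y(r))^{1-\alpha}\,dr.
\]
We claim that for small enough $b_{0},\rho_{0}>0$, it stays in $\tilde\Lambda$ whenever $|y^{0}|,\delta\leq\rho_{0}$. This will complete the proof. Indeed, $y_{1}(r)\geq3r/4$ implies $w_{1}(y(r))\geq cr^{1/\alpha}$, so the integral is at least $c\delta^{1/\alpha}$. As $\zeta$, $b$ and $\delta$ vary, the curves therefore cover $(y^{0},s^{0})+\cC(v)$ for a fixed $\alpha$-cusp with axis $v=(\1,0)/\sqrt n$.

Suppose that the claim fails and consider the first exit time. Up to that time $y\in Q$, and~\eqref{eq:inverse} defines a smooth curve $(x,t)$ which reaches $\partial\Omega_{\1}$ with $x\neq0$. We compute its velocity at the exit time. Note that $h=w_{1}(y)$ and $|x|\leq Ch^{1-\alpha}$ are as small as we wish if $\rho_{0}$ is small. Differentiating~\eqref{eq:inverse},
\[
  f''(t)\,\dot t=bh^{-\alpha}-f'(t)\,\frac{\zeta\cdot\nabla w_{1}}{h},\qquad
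  \dot x=D^{2}_{y}W\,\zeta-f'(t)\,\dot t\,\nabla w_{1}.
\]
We have $ch^{1-\alpha}\leq\zeta\cdot\nabla w_{1}\leq Ch^{1-\alpha}$. For $\alpha>\beta$ this follows from Lemma~\ref{le:W}\,(iii) and~\eqref{eq:scaling}; for $\alpha=\beta$ it holds because $w_{1}$ is radial and $y\in Q$. Consequently, for small $b_{0}$,
\begin{equation}\label{eq:velocity}
  |\dot t|\leq Ch^{-\alpha},\qquad|\dot x|\leq Ch^{1-2\alpha},\qquad t\dot t\leq-ch^{-\alpha}\ \mbox{ if }|t|\geq1/2.
\end{equation}
If $\alpha>\beta$, we use in addition that $-f'(t)\dot t\geq-Cb_{0}h^{-\alpha}$ and $\partial_{1}w_{1}>0$. Together with~\eqref{eq:scaling}, this yields for small $b_{0}$ and $\rho_{0}$ that
\begin{equation}\label{eq:velocity2}
  \dot x_{1}\geq ch^{1-2\alpha},\qquad|\dot x'|\leq Ch^{1-\alpha-\beta}=o(\dot x_{1})\quad\mbox{as }h\to0.
\end{equation}
We can now exclude each way of leaving $\Omega_{\1}$.

The curve cannot exit through $\{x_{i}=0\}$ if $i\geq2$ or $\alpha=\beta$, because then $x_{i}$ has the sign of $y_{i}>0$. If $\alpha>\beta$, it cannot exit through $\{x_{1}=0\}$, as $\dot x_{1}>0$.

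On the unit sphere we have $|t|\geq1/2$, and~\eqref{eq:velocity} gives $x\cdot\dot x+t\dot t\leq Ch^{2-3\alpha}-ch^{-\alpha}$. This is negative because $\alpha<1$, so the velocity points into the ball.

On the interface $\{H_{\1}=0\}$ we have $t\geq1/2$, and~\eqref{eq:interface} and~\eqref{eq:velocity} give
\[
  \dot H_{\1}\leq\nabla_{x}H_{\1}\cdot\dot x-c\tau^{d}h^{-\alpha}.
\]
If $\alpha>\beta$, the first term is negative by~\eqref{eq:interface} and~\eqref{eq:velocity2}. If $\alpha=\beta$, then $|x|\geq ch^{1-\alpha}$ and the first term is at most $C|x|h^{-\alpha}\leq C\tau^{d+1}h^{-\alpha}$. Here $\tau$ is small, since $c\tau^{d+1}\leq\psi_{2}=\psi_{1}\leq C|x|$. In both cases $\dot H_{\1}<0$, which is impossible at a first exit from $\{H_{\1}<0\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}\,(a)]
By Lemma~\ref{le:potential} and Proposition~\ref{pr:boundary}, $\mu$ and $\nu$ satisfy Assumption~\ref{as:main} and $\psi$ is their Brenier potential. The origin belongs to $\Y$, as $\nabla\psi(0,t)=(0,\tau^{d}/d)\in\Lambda_{0}$ for $0<\tau<\tau_{0}$. We have $\psi\geq0$, with equality on the segment $L=\{0\}\times[-1,t_{0}]$. Hence $\varphi(0)=0$ and $I=0$ on $L\times\{0\}$. In particular $I(0,0)=0$, and Proposition~\ref{pr:LDP} shows that $\eps\log\pi_{\eps}(U)\to0$ for every neighborhood $U$ of the origin.

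On the other hand, $\Gamma$ is the closure of the graph of $\nabla\psi$ over the cells. Over $\Omega_{\omega}$ we have $|y|\geq1$ and over $\Omega_{0}$ we have $t\geq t_{0}\geq1/2$. Thus $\Gamma$ has distance at least $1/2$ from the origin. Lastly, $\nabla\varphi$ inverts $\nabla\psi$ on $\Lambda$. Every point of $L$ is a limit of points in $\Omega_{\1}$ whose images tend to $(\1,0)$, so $\nabla\varphi$ has no limit at that vertex.
\end{proof}

\section{Positivity of the Rate Function}\label{se:positivity}

Let Assumption~\ref{as:main} hold. Our aim is to show that $\partial\varphi(y)$ is a singleton for every $y\in\Y$ when $\alpha\geq\alpha_{d}$. By compactness, there are unit vectors $v_{1},\dots,v_{J}$, common parameters $\kappa,\rho$ and a Borel partition $G_{1},\dots,G_{J}$ of $\Lambda$ such that
\begin{equation}\label{eq:cover}
  G_{j}+\cC(v_{j})\subset\Lambda,\qquad1\leq j\leq J.
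\end{equation}

\subsection{Stable Sections}

The translation argument of the Introduction requires a section which does not grow much when its height is increased. We find one by point picking. Let $C_{1}=2C_{0}$ and $N=C_{1}^{d+1}$.

\begin{definition}
Let $\eta\in(0,1]$. A section $S=S(p,h)$ with $p\in\Y$, $h\leq1$ and diameter $D$ is \emph{$\eta$-stable} if every section $S'=S(y,C_{1}h)$ with $y\in\Y$ and $S'\supset S$ satisfies
\[
  |S'|\leq N|S|\qquad\mbox{and}\qquad S'\subset S+B_{\eta D}.
\]
\end{definition}

\begin{lemma}\label{le:select}
Given $\eta$, the following holds for all sufficiently large $m$. Every section $S(p,h)$ with $p\in\Y$ and $h\leq1$ is contained in a section $S(p',h')$ which is $\eta$-stable or has $h'>1$, and satisfies
\begin{equation}\label{eq:select}
  \big(\diam S(p,h)\big)^{m}\leq C\,h\,\frac{\big(\diam S(p',h')\big)^{m}}{(h')^{d+1}},
\end{equation}
where $C$ may depend on $m$.
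\end{lemma}

\begin{proof}
Let $\mw(S)$ be the integral of $\sigma_{S}$ over the unit sphere. This multiple of the mean width is comparable to $D=\diam S$. Suppose that $S'\supset S$ is convex and $S'\not\subset S+B_{\eta D}$. Then $S'$ contains a point at distance $\eta D$ from $S$; let $u$ be the unit vector pointing to it from its projection onto $S$. We have $\sigma_{S'}-\sigma_{S}\geq\eta D/2$ at all unit vectors within distance $\eta/4$ of $u$. Hence $\mw(S')\geq(1+\theta)\mw(S)$ for some $\theta=\theta(\eta,d)>0$.

Let $m$ satisfy $(1+\theta)^{m}\geq N$ and consider
\[
  \mathcal J(p,h)=h^{-d-1}\,|S(p,h)|\,\mw(S(p,h))^{m}.
\]
If $h\leq1$ and $S(p,h)$ is not $\eta$-stable, it is contained in some $S(y,C_{1}h)$ with $y\in\Y$ and $\mathcal J(y,C_{1}h)\geq\mathcal J(p,h)$. We repeat this step until the section is stable or its height exceeds~$1$. The final section satisfies $\mathcal J(p',h')\geq\mathcal J(p,h)$. As $|S(p,h)|\geq ch^{d}$ by~\eqref{eq:ball} and $|S(p',h')|\leq|\X|$, this implies~\eqref{eq:select}.
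\end{proof}

For a stable section, a large neighborhood of $A$ carries no more target mass than $A$ itself, up to a constant.

\begin{lemma}\label{le:neighborhood}
There are $c_{1},C_{2}>0$, independent of $\eta$, such that every $\eta$-stable section satisfies
\[
  |(A+P)\cap\Lambda|\leq C_{2}|A\cap\Lambda|,\qquad\mbox{where}\quad P=c_{1}hE^{\circ}+B_{r},\quad r=\frac{h}{\eta D}.
\]
\end{lemma}

\begin{proof}
Let $y\in A$ and $S'=S(y,C_{1}h)$. By Lemma~\ref{le:section}\,(ii), $S\subset S(y,C_{0}h)\subset S'$. The convex set $S'$ contains $z+E$ and has volume at most $Nd^{d}|E|$. Therefore $S'\subset z+C_{3}E$ for a dimensional constant $C_{3}$. Set $c_{1}=1/(2C_{3})$. For $w=w_{1}+w_{2}$ with $w_{1}\in c_{1}hE^{\circ}$ and $|w_{2}|\leq r$,
\begin{align*}
  \sigma_{S'}(w)-\sigma_{S}(w)&\leq\big[\sigma_{S'}(w_{1})+\sigma_{S}(-w_{1})\big]+\big[\sigma_{S'}(w_{2})-\sigma_{S}(w_{2})\big]\\
  &\leq2C_{3}c_{1}h+\eta Dr=2h<(C_{1}-C_{0})h.
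\end{align*}
Lemma~\ref{le:trap} yields $\partial\varphi(y+w)\subset z+C_{3}E$. We conclude by~\eqref{eq:mass} and Lemma~\ref{le:section}\,(iii).
\end{proof}

We now compare this with the cusps. Denote by $e$ the unit direction of the longest axis of $E$, and write $v^{\perp}=v-(v\cdot e)e$.

\begin{proposition}\label{pr:sweep}
There is $\eta>0$ with the following property. For every $\eta$-stable section there are an index $j$ and $\delta_{*}\in(0,\rho]$ such that $|A\cap G_{j}|\geq c|E|$ and, with $v=v_{j}$,
\begin{equation}\label{eq:sweep}
  \delta_{*}\geq\min\Big\{\rho,\frac{c_{1}h}{\sigma_{E}(v^{\perp})}\Big\},\qquad
  \delta_{*}|v\cdot e|+\delta_{*}^{1/\alpha}\leq\frac{Ch}{a_{1}}.
\end{equation}
If $\alpha=1$, then $\delta_{*}=\rho$.
\end{proposition}

\begin{proof}
Fix an integer $M>C_{2}J$ and let $\eta=\kappa/(20dM)$. Put $\ell=5h/a_{1}$. As $D\leq2da_{1}$, we have $M\ell\leq\kappa r/2$. Choose $j$ such that $A_{j}=A\cap G_{j}$ has measure at least $|A\cap\Lambda|/J\geq c|E|$. Let $\delta_{*}$ be the largest $\delta\leq\rho$ with $\delta v^{\perp}\in c_{1}hE^{\circ}+B_{r/2}$. Then the first part of~\eqref{eq:sweep} holds, and also $\delta_{*}\geq\min\{\rho,r/2\}$. We claim that
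\begin{equation}\label{eq:claim}
  \delta_{*}|v\cdot e|+\kappa\delta_{*}^{1/\alpha}<M\ell.
\end{equation}

Orient $e$ so that $v\cdot e\geq0$. Consider the path which runs straight from $0$ to $\delta_{*}v$ and then to $\delta_{*}v+\kappa\delta_{*}^{1/\alpha}e$. It lies in $\cC(v)$ and consists of points $\delta v^{\perp}+se$ with $\delta\leq\delta_{*}$. If~\eqref{eq:claim} fails, it contains points $w_{1},\dots,w_{M}$ with $w_{i}\cdot e=i\ell$. These belong to $P$ because $i\ell\leq r/2$. By~\eqref{eq:cover}, the translates $A_{j}+w_{i}$ are subsets of $(A+P)\cap\Lambda$. They are disjoint, as Lemma~\ref{le:section}\,(i) places $A$ in a slab of width $4h/a_{1}<\ell$ orthogonal to~$e$. Lemma~\ref{le:neighborhood} now gives $M|A_{j}|\leq C_{2}J|A_{j}|$, a contradiction.

This proves~\eqref{eq:claim} and hence~\eqref{eq:sweep}. If $\alpha=1$, then~\eqref{eq:claim} implies $\delta_{*}<r/2$, so that $\delta_{*}=\rho$.
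\end{proof}

We fix this value of $\eta$ from now on.

\begin{corollary}\label{co:power}
Let $\alpha=1$ or $\alpha>(d-2)/2$. There is $m\geq2$ such that $\diam S(p,h)\leq Ch^{1/m}$ for all $p\in\Y$ and $h>0$.
\end{corollary}

\begin{proof}
We first show that stable sections satisfy $D\leq Ch^{\gamma}$ for some $\gamma>0$. For $\alpha=1$, Proposition~\ref{pr:sweep} gives $a_{1}\leq Ch$. In the other case, we have $a_{1}\cdots a_{d}\leq Ch^{d/2}$ by Lemma~\ref{le:section}\,(iii) and $a_{d}\geq ch$ by~\eqref{eq:ball}. Hence
\[
  \sigma_{E}(v^{\perp})\leq a_{2}\leq Ch^{2-d/2}/a_{1}.
\]
As $a_{1}\leq\diam\X$ and $h\leq1$, the first part of~\eqref{eq:sweep} yields $\delta_{*}\geq ca_{1}h^{(d-2)/2}$. The second part then gives
\[
  a_{1}^{1+1/\alpha}\leq Ch^{1-(d-2)/(2\alpha)},
\]
where the exponent on the right is positive.

Now apply Lemma~\ref{le:select} with $m\geq(d+1)/\gamma$. The fraction in~\eqref{eq:select} is bounded, whether $S(p',h')$ is stable or $h'>1$. This proves the claim for $h\leq1$, and it is trivial for $h>1$.
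\end{proof}

\subsection{The Critical Case}

It remains to treat $d=3$ and $\alpha=1/2$. We need a strict improvement of the volume bound at subgradients which are not extreme.

\begin{lemma}\label{le:tilt}
Let $x_{0}\in\X$, $p\in\R^{d}$ and $\xi\neq0$ satisfy $I(x_{0},p+\xi)=I(x_{0},p-\xi)=0$. Then $|(x-x_{0})\cdot\xi|\leq h$ on $S(p,h)$, and $|S(p,h)|=o(h^{d/2})$ as $h\to0$.
\end{lemma}

\begin{proof}
The set of $\tau\in\R$ with $I(x_{0},p+\tau\xi)=0$ is a closed interval containing $[-1,1]$. For such $\tau$, \eqref{eq:tilt} reads
\[
  0\leq I(x,p+\tau\xi)=I(x,p)-\tau(x-x_{0})\cdot\xi.
\]
Taking $\tau=\pm1$ gives the first claim. As $\X$ has interior points, the interval is not the whole line. Changing the sign of $\xi$ if necessary, it has a finite right endpoint $\bar\tau$. Let $q=p+\bar\tau\xi$ and $S=S(p,h)$; then $S\subset S(q,(1+\bar\tau)h)$.

Fix $\theta\in(0,1/2)$. As $x_{0}$ does not minimize $I(\cdot,q+\theta\xi)$, there is $x_{1}\in\X$ with $0\leq I(x_{1},q)<\theta(x_{1}-x_{0})\cdot\xi$. For small $h$, the segment $[x_{0},x_{1}]$ contains a point $x_{2}$ with $(x_{2}-x_{0})\cdot\xi=h/\theta$, and $I(x_{2},q)\leq h$ by convexity. By the first claim, $S$ has a slice orthogonal to $\xi$ of area at least $|S||\xi|/(2h)$. The cone over this slice with apex $x_{2}$ has height at least $h/(2\theta|\xi|)$ and lies in $S(q,(1+\bar\tau)h)$. By Lemma~\ref{le:section}\,(iii), $|S|/(4d\theta)\leq Ch^{d/2}$. Since $\theta$ is arbitrary, the second claim follows.
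\end{proof}

\begin{proposition}\label{pr:critical}
Let $d=3$ and $\alpha=1/2$. Then $\partial\varphi(y)$ is a singleton for every $y\in\Y$.
\end{proposition}

\begin{proof}
Suppose that $\partial\varphi(y)$ contains a nondegenerate segment $L$ for some $y\in\Y$, and fix $x_{0}\in L$. In this proof, constants may depend on $L$ and on the points selected below. We apply Lemma~\ref{le:select} to $S(y,h)$. The left-hand side of~\eqref{eq:select} is bounded below, so $h'\to0$ as $h\to0$. We obtain stable sections $S(p_{k},h_{k})\supset L$ with $h_{k}\to0$. Along a subsequence, the index $j$ of Proposition~\ref{pr:sweep} is constant; let $v=v_{j}$.

\emph{Step~1: The shape of these sections.} We drop the index $k$ where possible. As $a_{1}\geq c$, \eqref{eq:sweep} gives $\delta_{*}\leq C\sqrt h$ and then $a_{2}\geq\sigma_{E}(v^{\perp})\geq c\sqrt h$. On the other hand, $a_{3}\geq ch$ and $a_{1}a_{2}a_{3}\leq Ch^{3/2}$. Thus $a_{1},a_{2},a_{3}$ are comparable to $1,\sqrt h,h$. Using~\eqref{eq:sweep} again, $\delta_{*}\geq c\sqrt h$ and $|v\cdot e|\leq C\sqrt h$.

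Let $e_{k},n_{k},\xi_{k}$ be the unit directions of the three axes. The bound $\sigma_{E}(v^{\perp})\geq c\sqrt h$ implies $|v\cdot n_{k}|\geq c$ for large $k$. Passing to a subsequence, these directions converge to an orthonormal basis $e,n,\xi$. Then $L$ is parallel to $e$, while $v\cdot e=0$ and $v\cdot n\neq0$. In particular, $e,v,\xi$ are linearly independent.

\emph{Step~2: A linear set of positive length in $\Y$.} Let $A^{k}$ be the closure of $A\cap G_{j}$ for the $k$-th section. It has volume at least $ch^{3/2}$. By Lemma~\ref{le:section}\,(i), it lies in a box centered at $p_{k}$ with sides $Ch$, $C\sqrt h$, $C$ in the directions $e_{k},n_{k},\xi_{k}$. Its projection onto the last direction therefore has length at least~$c$. Along a subsequence, $A^{k}$ converges in Hausdorff distance to a compact subset $A^{\infty}$ of a line parallel to $\xi$. Lebesgue measure on $\R$ is upper semicontinuous under Hausdorff convergence, so $A^{\infty}$ has positive length. By Lemma~\ref{le:section}\,(ii) and~\eqref{eq:cover},
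\begin{equation}\label{eq:Ainfty}
  I=0\ \mbox{ on }L\times A^{\infty},\qquad A^{\infty}+\Int\cC(v)\subset\Lambda.
\end{equation}

\emph{Step~3: The contradiction.} Let $p$ be a density point of $A^{\infty}$ in its line, and consider $S=S(p,h)$ for small $h>0$. There are points of $A^{\infty}$ on both sides of $p$, so Lemma~\ref{le:tilt} applies with a multiple of $\xi$. It gives $|S|=o(h^{3/2})$ and $|(x-x_{0})\cdot\xi|\leq Ch$ on $S$. As $S$ contains $L$ and a ball of radius $ch$, the volume bound also shows that every $x\in S$ is within distance $C\sqrt h$ of the line through $L$. Hence $|(x-x_{0})\cdot v|\leq C\sqrt h$ on $S$.

It follows that for a small constant $c_{2}>0$, all vectors
\[
  w=\tau\xi+\delta v+se,\qquad|\tau|\leq c_{2},\quad\tfrac12c_{2}\sqrt h\leq\delta\leq c_{2}\sqrt h,\quad|s|<\tfrac14\kappa c_{2}^{2}h
\]
satisfy $\sigma_{S}(w)-x_{0}\cdot w<h$. By Lemma~\ref{le:trap} with $K=\{x_{0}\}$, they satisfy $\partial\varphi(p+w)\subset S$. If in addition $p+\tau\xi\in A^{\infty}$, then $p+w\in\Lambda$ by~\eqref{eq:Ainfty}, because $|s|<\kappa\delta^{2}$. The admissible values of $\tau$ form a set of positive length which does not depend on $h$. These points $p+w$ thus fill a volume of at least $ch^{3/2}$, and~\eqref{eq:mass} contradicts $|S|=o(h^{3/2})$.
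\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}\,(b)]
By Corollary~\ref{co:power} and Proposition~\ref{pr:critical}, $\partial\varphi(y)$ is a singleton for all $y\in\Y$. Thus $\nabla\varphi$ exists on $\Y$, and it is continuous there because $\partial\varphi$ has a closed graph. Each $y\in\Y$ has a partner $x$ with $(x,y)\in\Gamma$, and this must be the unique zero of $I(\cdot,y)$. Hence $\{I=0\}\cap(\X\times\Y)=\Gamma$, and the exponential decay follows from Proposition~\ref{pr:LDP}.

If $(d,\alpha)\neq(3,1/2)$, Corollary~\ref{co:power} with $h=I(x,y)$ gives~\eqref{eq:power}. For $y,\tilde y\in\Y$ and $x=\nabla\varphi(y)$, $\tilde x=\nabla\varphi(\tilde y)$, we deduce
\[
  2c|x-\tilde x|^{m}\leq I(\tilde x,y)+I(x,\tilde y)=(x-\tilde x)\cdot(y-\tilde y),
\]
so $\nabla\varphi$ is H\"older continuous with exponent $1/(m-1)$.
\end{proof}

\begin{remark}
We do not know whether~\eqref{eq:power} holds for $(d,\alpha)=(3,1/2)$. Also, for $\alpha>\frac{d-2}{2d-2}$ the density of $\nu$ in Section~\ref{se:example} is smooth in $\Lambda$ and bounded between positive constants, but we do not claim that it is continuous at the vertices. If both marginals are required to be uniform, Theorem~\ref{th:main} only locates the critical exponent in the interval $[\frac{d-2}{2d-2},\alpha_{d}]$.
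\end{remark}

\appendix

\section{Proof of Lemma~\ref{le:W}}\label{se:homogeneous}

Write $a=1/\alpha$ and $b=1/\beta$; both exceed $1$.

\emph{Case~1: $\alpha=\beta$.} Here $a=2n/(n-1)$, so $n(a-2)=a$ and a suitable multiple $w$ of $|y|^{a}$ solves $\det D^{2}w=w$. Let $k$ be the even solution of $k''=-k^{n}$ with $k(0)=1$. Then $1-t^{2}/2\leq k\leq1$ on $[-\frac54,\frac54]$, so $k$ is positive there. Take $w_{0}=w_{1}=w$ and $f=1-k$. Then $W=kw$ and $\det D_{y}^{2}W=k^{n}w=f''w_{1}$.

\emph{Case~2: $\alpha>\beta$.} We obtain $w_{0}$ by gluing two local models, in the spirit of~\cite{Wang}. For small $\theta>0$, let
\begin{align*}
  u_{1}&=|y_{1}|^{a}+\theta|y'|^{2}|y_{1}|^{a(1-2\beta)}&&\mbox{on }U_{1}=\{|y'|^{b}<4|y_{1}|^{a}\},\\
  u_{2}&=|y'|^{b}+\theta y_{1}^{2}|y'|^{b(1-2\alpha)}&&\mbox{on }U_{2}=\{|y_{1}|^{a}<4|y'|^{b}\}.
\end{align*}
Both functions are smooth and have the homogeneity in~(i). On $U_{1}\cap\{|y_{1}|=1\}$, the Hessian of $u_{1}$ has diagonal blocks $a(a-1)+O(\theta)$ and $2\theta\id$, and off-diagonal block $O(\theta)$. By the Schur complement, it is positive definite for small~$\theta$. The same argument applies to $u_{2}$ on $U_{2}\cap\{|y'|=1\}$. By homogeneity, $D^{2}u_{i}>0$ on $U_{i}$.

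Let $\chi$ be a smooth, even, convex function with $\chi(r)=|r|$ for $|r|\geq1/3$, and define
\[
  M(r_{1},r_{2})=\frac{r_{1}+r_{2}}{2}\Big[1+\chi\Big(\frac{r_{1}-r_{2}}{r_{1}+r_{2}}\Big)\Big],\qquad r_{1},r_{2}>0.
\]
This function is smooth, positive, convex and homogeneous of degree one. It equals $\max\{r_{1},r_{2}\}$ unless $1/2<r_{1}/r_{2}<2$. By convexity, $\partial_{1}M$ and $\partial_{2}M$ are then nonnegative, and by homogeneity they do not vanish simultaneously. Set
\[
  w_{0}=\begin{cases}
  u_{1}&\mbox{if }3|y'|^{b}<|y_{1}|^{a},\\
  u_{2}&\mbox{if }3|y_{1}|^{a}<|y'|^{b},\\
  M(u_{1},u_{2})&\mbox{on }U_{1}\cap U_{2}.
  \end{cases}
\]
For small $\theta$, these definitions agree on the overlaps. On $U_{1}\cap U_{2}$ we have $D^{2}w_{0}\geq\partial_{1}M\,D^{2}u_{1}+\partial_{2}M\,D^{2}u_{2}>0$. Thus $w_{0}$ is smooth, positive and homogeneous on $\R^{n}\setminus\{0\}$, with positive definite Hessian. It is even in every variable, so that $\partial_{1}w_{0}$ vanishes on $\{y_{1}=0\}$ and is nonnegative on $\{y_{1}\geq0\}$.

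Finally, choose $K$ so large that $|y_{1}|<Kw_{0}(y)^{\alpha}$ for all $y\neq0$, and let
\[
  w_{1}=\theta'\,(y_{1}+Kw_{0}^{\alpha})^{1/\alpha},\qquad f(t)=t^{2}/2.
\]
Then~(i) and~(iii) hold. For small $\theta'>0$, (ii) holds on the compact set $\{w_{0}=1\}\times[-\frac54,\frac54]$, and hence everywhere by homogeneity.\qed

\end{document}
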